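# EVALUATION BOUNDS FOR LIPSCHITZ FEASIBILITY PROBLEMS WITH A CONVEX ENVELOPE IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider systems of $m$ inequalities $f_i(x)\le0$ in $\mathbb R^n$ in which each $f_i$ is $M$-Lipschitz and the envelope $f=\max_i f_i$ is convex, although the $f_i$ need not be. We assume that $f\le-\varepsilon$ at some point of norm at most $R$ and put $\kappa=MR/\varepsilon$. We count the exact evaluations of single functionals and their generalized gradients that a randomized algorithm needs in order to find a solution. For $\kappa\ge An^{11}$, with $A$ an absolute constant, we prove that $\Omega(mn\ln\kappa)$ evaluations are necessary, even for $C^\infty$ functionals. This is optimal for regular functionals, and for arbitrary ones when $m\ge n$. For irregular functionals we show that generalized gradients may carry no information. Consequently, for $m\ge2$ and $\kappa\ge An^{17}$, the complexity of the whole class is $(m+n)n\ln\kappa$ up to a factor $O(\ln 2n)$.

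## 1. Introduction

Let $f_1,\dots,f_m$ be Lipschitz functionals on $\mathbb R^n$ and let $I=\{1,\dots,m\}$. We are concerned with finding a point $x$ such that

$$f_i(x)\le0,\qquad(i\in I).\tag{1}$$

Butnariu [4] (see also [5]) proposed the generalized gradient method (GGM) for this problem. A distinctive feature of his convergence criteria is that they ask for convexity of the *envelope* $f=\max_if_i$ only. The steps in these criteria use Clarke generalized gradients of the functionals which attain the maximum, so every step evaluates all $m$ functionals. Two questions arise. Can another method avoid most of these evaluations? Does convexity of the envelope suffice to make generalized gradients useful?

In this note we answer both questions negatively, in the worst case and when the condition number $\kappa$ exceeds a polynomial in the dimension. The model of computation is described in Section 2. In Section 3 we prove our main result (Theorem 1): if $\kappa\ge An^{11}$, every randomized algorithm needs $\Omega(mn\ln\kappa)$ evaluations, even for smooth functionals. Thus the cost of solving one convex inequality is multiplied by the full number of inequalities.

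In Section 4 we write an arbitrary Lipschitz convex function as the envelope of two functionals whose generalized gradients equal a fixed ball outside a set of small density. This shows that the criteria in [4] need an additional hypothesis. It also leads to the lower bound $\Omega(n^2\ln\kappa/\ln 2n)$ for $m\ge2$ and $\kappa\ge An^{17}$ (Theorem 2). In Section 5 we give upper bounds, among them a randomized algorithm for the whole class which uses $O((m+n)n\ln 2\kappa)$ exact function values.

The complexity theory of a single convex inequality goes back to Nemirovski and Yudin [15]. For large $\kappa$ the complexity is of order $n\ln\kappa$; see also Braun, Guzmán and Pokutta [3] for randomized algorithms. For the maximum of $m$ convex functionals, Carmon, Jambulapati, Jin and Sidford [6] proved the lower bound $\Omega(m\kappa^{2/3})$, in a dimension which grows with $\kappa$. Asi et al. [1] obtained the upper bound $m\kappa^{2/3}+\kappa^2$, up to logarithms.

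In a fixed dimension, convex examples cannot give Theorem 1. Indeed, Clarkson's sampling technique [9] solves convex systems with $(n+2+o(1))m$ evaluations as $m\to\infty$, whatever $\kappa$ is (see Theorem 3). We know of no earlier lower bound for this problem in a fixed dimension in which the coefficient of $m$ grows with $\kappa$.

Several of our tools are borrowed. Section 3 uses nested cubes as in [15], random indices as in [6], shifted grids as in [7], and random priorities as in [14]. Lipschitz functions with maximal generalized gradients were studied by Borwein and Wang [2]. Kerger [12] proved a near-quadratic lower bound for deterministic convex minimization from exact function values, using maxima of affine functions with hidden coefficients. Lemma 4 rests on the same idea. We prove it because we need a randomized form which can be nested, and we claim no priority for lower bounds on convex minimization from function values. Section 5 combines finite differences at random points (cf. [13]) with a square function estimate of the kind found in [10].

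## 2. The Model Of Computation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $t_+=\max(t,0)$. The letters $c$ and $A$ denote a sufficiently small and a sufficiently large positive absolute constant.

The problem (1) is called *admissible*, with known parameters $M,R,\varepsilon>0$, if

- each $f_i$ is $M$-Lipschitz on $\mathbb R^n$;
- the envelope $f$ is convex;
- $f(z)\le-\varepsilon$ for some $z$ with $\|z\|\le R$.

Such a problem has bounded generalized gradients and a solution set with nonempty interior, as required in [4, Theorem 3]. By scaling, only $\kappa=MR/\varepsilon$ matters. We assume $\kappa\ge1$. The class of admissible problems grows with $\kappa$.

An *evaluation*, or *query*, at a pair $(i,x)\in I\times\mathbb R^n$ returns the exact value $f_i(x)$ and the whole Clarke generalized gradient $\partial f_i(x)$. An *algorithm* chooses its queries and its output as measurable functions of a random seed and of the previous answers. We regard it as defined for all sequences of answers. Computations other than evaluations are free.

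We denote by $N(n,m,\kappa)$ the least $N$ such that some algorithm, making at most $N$ evaluations, solves every admissible problem with probability at least $2/3$. The numbers $N_{\rm reg}$ and $N_{\rm conv}$ are defined in the same way for problems whose functionals are all regular, respectively all convex.

Recall from [8, Chapter 2] that a Lipschitz functional is *regular* if its directional derivatives exist and equal its generalized ones. Smooth functionals and convex functionals are regular. The multifunction $\partial f_i$ has a closed graph and is bounded by the Lipschitz constant.

**LEMMA 1:** *If $f$ is convex, $f_i$ is regular and $f_i(x)=f(x)$, then $\partial f_i(x)\subseteq\partial f(x)$.*

*Proof:* Since $f_i\le f$ with equality at $x$, each $\xi\in\partial f_i(x)$ satisfies $\langle\xi,v\rangle\le f_i'(x;v)\le f'(x;v)$ for all $v$. ∎

Both lower bounds use the following case of Markov's inequality.

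$(*)$ If each of $L$ events has probability at most $1/6$, then, with probability at least $2/3$, fewer than $L/2$ of them occur.

## 3. A Lower Bound For Smooth Functionals

In this section we distribute a convex function among the $f_i$. We cut the space into small cells and assign each cell to a random index. A query should reveal the function only with probability $O(1/m)$. The difficulty is that many cells must meet at some points, where an informative query is cheaper. We make the positions of these points random as well. An algorithm may still pass cheaply from a known cell to its neighbors, but we show that it cannot travel far in this way.

Fix $h>0$. For $r=0,\dots,n$, the $r$-th *grid* consists of the open cubes

$$h\Big(a+\tfrac r{n+1}(1,\dots,1)+(0,1)^n\Big),\qquad(a\in\mathbb Z^n).$$

Each cube $Q$ of each grid receives two *marks*: a number $b_Q$ uniform in $[0,1]$ and an index $\iota_Q$ uniform in $I$. All marks are independent. Let $d_Q(x)$ be the distance from $x$ to the complement of $Q$, and define

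$$\sigma_Q=b_Q+\frac{6(n+1)}h\,d_Q,\qquad g_Q=(n+1)\Big(\sup_{Q'}\sigma_{Q'}-\sigma_Q\Big),$$

$$\chi_i=\sup_{Q:\ \iota_Q=i}\min\{1,(2-3g_Q)_+\},$$

an empty supremum being $0$. We call $Q$ *visible* at $x$ if $g_Q(x)\le1$. The pair $(i,x)$ is a *hit* if some cube visible at $x$ has index $i$. Put $\Lambda=12(n+1)^2/h$ and $V(x)=\{y:|y-x|\le1/(3\Lambda)\}$.

**LEMMA 2:**

*(a) Each $\chi_i$ is $3\Lambda$-Lipschitz. For every $x$ there is an $i$ such that $\chi_i=1$ on $V(x)$.*

*(b) If $(i,x)$ is not a hit, then $\chi_i=0$ on $V(x)$.*

*(c) The restriction of $\chi_i$ to $V(x)$, and whether $(i,x)$ is a hit, depend only on the numbers $b_Q$ of the cubes containing $x$ and on which of these cubes have index $i$.*

*(d) A fixed pair $(i,x)$ is a hit with probability at most $2/m$.*

*Proof:* Each coordinate of $x$ is at distance less than $h/(2(n+1))$ from the walls of at most one grid. As there are $n+1$ grids, some cube has $d_Q(x)\ge h/(2(n+1))$, and so $\sigma_Q(x)\ge3$. Cubes not containing $x$ have $\sigma_Q(x)\le1$. Hence the supremum in $g_Q$ is attained, and all visible cubes contain $x$.

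Each $g_Q$ is $\Lambda$-Lipschitz in the maximum norm. Therefore, on $V(x)$, we have $g_Q\le1/3$ if $g_Q(x)=0$, and $g_Q>2/3$ if $Q$ is invisible at $x$. This gives (a), (b) and (c).

Almost surely exactly one cube has $g_Q(x)=0$. For each of the at most $n+1$ cubes containing $x$, the event $0<g_Q(x)\le1$ confines $b_Q$ to an interval of length $1/(n+1)$ determined by the other marks. So the expected number of visible cubes is at most $2$. Since the indices are independent of visibility, (d) follows. ∎

**THEOREM 1:** *Let $m,n\ge1$ and $\kappa\ge An^{11}$. An algorithm which solves, with probability at least $2/3$, every admissible problem with $C^\infty$ functionals needs at least $c\,mn\ln\kappa$ evaluations. This remains true if an evaluation returns the derivatives of all orders.*

*Proof:* We use the constants

$$\alpha=\frac1{200},\quad\theta=\frac{\alpha^2}{32},\quad H=n(n+1),\quad\eta=\frac18\Big(\frac\alpha n\Big)^4,\quad h=\frac{\alpha\eta}{3H^2}.$$

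Then $\Lambda=O(n^{10})$ and $1/(3\Lambda)<\eta$. Let $L\ge1$ be an integer.

We first construct a random problem. For each *level* $s=1,\dots,L$, take a vector $v^s$ uniform in $[-1,1]^n$ and a system of marks, giving functions $\chi_i^s$. All these are independent. Put $u^0=0$, $u^s=u^{s-1}+\theta^sv^s$ and

$$X_s(x)=\theta^{-s}(x-u^{s-1}),\qquad B_s=\{x:|X_s(x)|<8\},\qquad(1\le s\le L+1).$$

Note that $B_{s+1}=\{|X_s-v^s|<8\theta\}\subset B_s$. For $0\le s\le L$ let

$$F_s(x)=2^{-s}\big(|x-u^s|-2\theta^{s+1}\big)_+,\qquad G_s=\max_{r\le s}F_r.$$

The function $G_s$ is convex, is $1$-Lipschitz in the maximum norm, and vanishes at $u^s$. Since $t+1\le2(t-2)$ for $t\ge5$, we have

$$F_s(x)\le F_{s-1}(x)\quad\text{whenever }|X_s(x)|\ge5.\tag{2}$$

With $\omega(X)=\min\{1,(7-|X|)_+\}$, define

$$\varphi_i=\max\Big\{G_0,\ \max_{1\le s\le L}\omega(X_s)\,\chi^s_i(X_s)\,G_s\Big\}.\tag{3}$$

On the support of $\omega(X_s)$ we have $G_s\le8\theta^s$. So $\varphi_i$ is $M$-Lipschitz with $M=9+24\Lambda$.

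Put $\varepsilon=2^{-L}\theta^{L+1}$ and $\tau=\min\{\varepsilon,\theta^L/(3\Lambda)\}$. Clearly $\varphi_i\le G_L$. Moreover, on the ball of radius $\tau$ about any point $x$, one of the $\varphi_i$ equals $G_L$. To see this, let $s$ be the largest level with $|X_s(x)|\le11/2$, or $s=0$ if there is none. By (2), $G_L=G_s$ on the ball. If $s=0$, any $i$ will do. Otherwise $\omega(X_s)=1$ on the ball, and Lemma 2(a) supplies $i$.

Let $\varrho$ be a smooth probability density supported in the ball of radius $\tau$ about $0$, and set

$$f_i=\varphi_i*\varrho-2\varepsilon.$$

These functionals are smooth and $M$-Lipschitz. By the preceding paragraph, their envelope is the convex function $f=G_L*\varrho-2\varepsilon$. We have $f(u^L)\le-\varepsilon$, so the problem is admissible with $R=\sqrt n$. Every solution satisfies $F_L\le3\varepsilon$ and therefore lies in $B_{L+1}$.

The answer to a query $(i,x)$ is determined by $\varphi_i$ on the ball of radius $\tau$ about $x$. The term of level $s$ in (3) vanishes on that ball unless $x\in B_s$ and $(i,X_s(x))$ is a hit for the marks of level $s$.

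Now consider an algorithm making at most $N$ queries. Put $K=\lfloor\alpha mn\rfloor$ and append $K+1$ queries at its output point. Call level $s$ *bad* if more than $(K+1)/2$ of the first $K+1$ queries made in $B_s$ lie in $B_{s+1}$. We shall prove that

$$\mathbb P(\text{level }s\text{ is bad})\le1/6.\tag{4}$$

Fix $s$, the seed, and the data of all levels below $s$. We use $X_s$ as coordinates, measure distances in the maximum norm, and write $v=v^s$. The *truncated run* is the run obtained by deleting from (3) the levels above $s$. Let $(i_t,x_t)$, $t\le K+1$, be its first queries in $B_s$, as far as they exist. Unless stated otherwise, "hits" means hits of level $s$ among the first $K$ of these queries.

Choose $\rho$ uniformly in $[0,\eta]$, independently of everything else. Going through the hits in order, call the point of a hit a *center* if its distance from every earlier center exceeds $\rho$. Put $k=\lfloor n/4\rfloor$.

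**Claim 1.** *The probability that there are more than $k$ centers is at most $26\alpha$.*

Say that query $t\le K$ *finds* the cube $Q$ if it is the first query with $x_t\in Q$ and $i_t=\iota_Q$. Record this as the pair formed by $t$ and the grid number of $Q$.

Condition on $v$ and on all $b_Q$. By Lemma 2(c), the list of the first $H$ recorded pairs, in lexicographic order, allows us to replay the run up to the last query in the list. The list thus determines $H$ distinct cubes and their indices, so it occurs with probability at most $m^{-H}$. Hence the probability that at least $H$ cubes are found is at most

$$\binom{(n+1)K}{H}m^{-H}\le(e\alpha)^H\le3\alpha.$$

Suppose that fewer than $H$ cubes are found. Every hit lies in a found cube. So the distances between hits belong to a union of at most $H^2$ intervals of length $2h$. The run does not depend on $\rho$. Therefore, apart from an event of probability at most $3hH^2/\eta=\alpha$, no two hits are at a distance in $(\rho,\rho+h]$. In that case the centers are more than $\rho+h$ apart.

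It remains to bound the probability of $k+1$ centers separated in this way. Now condition only on $v$ and $\rho$, and fix times $t_1<\dots<t_{k+1}\le K$. Define an auxiliary run as follows. If $x_t$ is within distance $\rho$ of some $x_{t_r}$ with $t_r\le t$, expose the marks of the cubes containing $x_t$ and give the truncated answer. Otherwise, expose nothing and answer as though the query were not a hit.

If $x_{t_r}$ is farther than $\rho+h$ from all earlier $x_{t_l}$, no cube containing it has been exposed before time $t_r$. By Lemma 2(d), it is then a hit with conditional probability at most $2/m$. So the probability that the $k+1$ selected queries are all hits and are separated in this way is at most $(2/m)^{k+1}$.

If $t_1,\dots,t_{k+1}$ are the times of the first centers of the truncated run, the two runs agree through $t_{k+1}$. Summing over the choices of times gives

$$\binom K{k+1}\Big(\frac2m\Big)^{k+1}\le(8e\alpha)^{k+1}\le22\alpha,$$

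and the claim is proved.

Let $y_1,y_2,\dots$ be the centers. Let $S$ be the set of coordinates $j$ such that, for some $r$,

$$|y_{r,j}-v_j|\ge|y_r-v|-4\eta.\tag{5}$$

Let $S_r$ consist of those $j$ for which (5) first holds at $r$. Within distance $2\eta$ of $y_r$, the norm $|x-v|$ is attained at a coordinate in $S_1\cup\dots\cup S_r$.

For a fixed set $T$ of coordinates, define the *$T$-run* as the truncated run with $|X_s-v|$ replaced, in $F_s$, by $\max_{j\in T}|X_{s,j}-v_j|$ (zero if $T$ is empty). This run does not depend on the $v_j$ with $j\notin T$. Moreover, $v$ affects only the answers to hits. Hence:

- If $T=S_1\cup\dots\cup S_{r-1}$, the $T$-run makes the same queries as the truncated run up to and including $y_r$.
- If $T=S$, the $T$-run has the same $x_1,\dots,x_{K+1}$ as the truncated run.

**Claim 2.** *The event $E$ that $S$ has at most $n/2$ elements has probability at least $1-27\alpha$.*

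Condition on the marks and on $\rho$. If there are at most $k$ centers, complete the sequence $(S_r)$ to length $k$ with empty sets. There are at most $(k+1)^n\le n^n$ possible sequences.

Fix one whose union has more than $n/2$ elements. Let $y_r'$ be the $r$-th center of the $(S_1\cup\dots\cup S_{r-1})$-run, or $0$ if there is none. It depends on $v$ only through the coordinates in $S_1\cup\dots\cup S_{r-1}$. If the fixed sequence occurs, then for each $r$ the numbers $|y'_{r,j}-v_j|$, $j\in S_r$, are within $4\eta$ of the first of them.

Expose the coordinates of $v$ set by set. Every coordinate other than the first of its set meets this requirement with conditional probability at most $8\eta$. There are more than $n/2-k\ge n/4$ such coordinates. The total probability is thus at most $n^n(8\eta)^{n/4}=\alpha^n$. Together with Claim 1, this proves Claim 2.

We can now prove (4). For a fixed $T$ with at most $n/2$ elements, the point $x_t$ of the $T$-run lies in $B_{s+1}$ with probability at most $(8\theta)^{n/2}$. Consequently

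$$\mathbb P(E\text{ and }x_t\in B_{s+1})\le2^n(8\theta)^{n/2}=\alpha^n,\qquad(t\le K+1).\tag{6}$$

By Markov's inequality, the probability that $E$ holds and level $s$ is bad in the truncated run is at most $2\alpha^n$.

Next we restore the higher levels. Given the levels up to $s$, a fixed point of $B_{s+1}$ lies in $B_r$, for $r>s$, with probability at most $(8\theta)^{r-s-1}$. By Lemma 2(d), a query at this point is affected by some level above $s$ with probability at most $4/m$. Queries outside $B_{s+1}$ are not affected at all. So, by (6), the probability that $E$ holds and the true run departs from the truncated one before $x_{K+1}$ is chosen is at most $4K\alpha^n/m\le\alpha$.

Altogether, level $s$ is bad with probability at most $30\alpha<1/6$. This is (4).

By $(*)$, there is an outcome in which the algorithm succeeds and more than $L/2$ levels are not bad. In this outcome the appended queries lie in $B_{L+1}$, so every $B_s$ receives at least $K+1$ queries. For each level which is not bad, at least $(K+1)/2$ original queries lie in $B_s\setminus B_{s+1}$. These sets are disjoint, and hence

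$$N\ge L(K+1)/4\ge mnL/800.$$

The condition number of our problem is $O(n^{21/2})(2/\theta)^L$. If $\kappa\ge An^{11}$, it is at most $\kappa$ for $L=\lfloor\ln\kappa/(22\ln(2/\theta))\rfloor$, and this $L$ is at least $1$. The theorem follows. ∎

## 4. The Generalized Gradients Of Irregular Functionals

In this section we show that Lemma 1 fails badly without regularity, and we estimate what this failure costs.

**LEMMA 3:** *Let $f$ be convex and $M$-Lipschitz on $\mathbb R^n$, and let $\delta>0$. There is a $\mathbb Z^n$-periodic Borel set $Y$ of density less than $\delta$ with the following property. For every translate $Y'$ of $Y$ there are $2M$-Lipschitz functionals $f_1,f_2$ with envelope $f$ such that*

$$f_i(x)=f(x),\qquad\partial f_i(x)=\{\xi:\|\xi\|\le2M\},\qquad(x\notin Y',\ i=1,2).$$

*Proof:* We choose pairwise disjoint closed balls in stages. At stage $l$, consider every dyadic subcube of $[0,1]^n$ of generation $l$ whose interior is not covered by the finitely many earlier balls. In the uncovered part of its interior, place one ball of type 1 and one of type 2. Take the radii so small that the total volume over all stages is less than $\delta$.

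Let $Y$ be the union of the integer translates of these balls. A point outside $Y$ is a limit of centers of balls of either type. The same holds for the translated balls which make up $Y'$.

To such a ball, with center $a$ and radius $r_a$, attach the function

$$k_a(x)=f(a)-Mr_a+2M\|x-a\|\ \ge\ f(x)+M(\|x-a\|-r_a).$$

Let $f_i$ be the infimum of $f$ and of all $k_a$ of type $i$. It is $2M$-Lipschitz and equals $f$ outside the balls of type $i$. Therefore $\max(f_1,f_2)=f$.

Near a center $a$ of type $i$ we have $f_i=k_a$, so $\partial f_i(a)$ is the ball of radius $2M$. The closed graph property and the Lipschitz bound give the same set at every limit of such centers. ∎

Suppose that $\inf f<0$, and take $x^0\notin Y'$ with $f(x^0)>0$. Choosing the generalized gradient $0$ at every step makes the GGM sequence constant, whatever the weights and relaxation parameters are. Hence Theorems 1–3 of the report [4] do not hold as stated. Their proofs use formula (18) of [4], which is asserted there under regularity of the envelope alone. The formula is valid when the $f_i$ themselves are regular [8, Proposition 2.3.12].

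Lemma 3 leaves an algorithm with function values only. To exploit this, we need a convex function which is hard to minimize from its values. Let $d\ge8$ and put

$$D=8d^2,\qquad P=12d^2,\qquad\gamma=10^{-5}d^{-13}.$$

Let $W$ be a standard Gaussian $d\times d$ matrix with rows $w_j$, and let $\bar w$ be their average. With probability at least $3/4$, the Frobenius norm satisfies $\|W\|_F\le2d$, and then $\frac12\|\bar w\|^2\le2d$. So there is a number $\beta$ such that the event

$$\mathcal E=\big\{\|W\|_F\le2d,\ \ \beta+\gamma\le\tfrac12\|\bar w\|^2\le\beta+2\gamma\big\}$$

has probability at least $\gamma/(4d)$.

Let $\psi(q)=\frac12\|q\|^2$ for $\|q\|\le D$, and $\psi(q)=D\|q\|-\frac12D^2$ otherwise. For $(p,q)\in\mathbb R^d\times\mathbb R^d$ define

$$\Phi(p,q)=\max\Big\{\max_j\big(p_j+\langle w_j,q\rangle\big)-\frac1d\sum_jp_j+\psi(q)+\beta,\ \ \|(p,q)\|-D+1\Big\}.$$

On $\mathcal E$ this function is convex and $P$-Lipschitz, and the point $z=(W\bar w,-\bar w)$ satisfies $\|z\|\le D-2$ and $\Phi(z)\le-\gamma$. Bounding the inner maximum below by the average, we also obtain on $\mathcal E$

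$$\Phi(p,q)\le\gamma\quad\Longrightarrow\quad\|(p,q)\|\le D\ \text{ and }\ \|q+\bar w\|\le\sqrt{6\gamma}.\tag{7}$$

**LEMMA 4:** *Let $K=\lfloor d^2/2\rfloor$ and consider a deterministic algorithm which receives only values of $\Phi$. Conditionally on $\mathcal E$, the probability that $\Phi\le\gamma$ at one of its first $K+1$ query points is at most $1/6$.*

*Proof:* Suppose not. By (7), for some $t\le K+1$, the event $\|q_t+\bar w\|\le\sqrt{6\gamma}$ has unconditional probability

$$\pi\ge\gamma/(24d^3).\tag{8}$$

From now on we do not condition on $\mathcal E$. For each of the first $K$ queries, record the maximum of the numbers $Z_j=p_j+\langle w_j,q\rangle$ and the least index attaining it. The resulting transcript $\Pi$ determines $q_t$.

Conditionally on $\Pi$, the rows of $W$ are independent. This follows by induction on the queries. The record "index $j$, value $a$" imposes the separate conditions $Z_j=a$, $Z_l<a$ for $l<j$, and $Z_l\le a$ for $l>j$. Disintegrating the law of $w_j$ over $Z_j$ shows that a product law remains a product law.

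Let $\pi(\Pi)$ be the conditional probability of the event in (8). Fixing all rows but one and using Fubini's theorem, we find for each $j$ a ball of radius $d\sqrt{6\gamma}$ which contains $w_j$ with conditional probability at least $\pi(\Pi)$. After doubling the radius, its center can be taken rational and measurable in $\Pi$. These centers form a matrix $\widehat W(\Pi)$. With $r=2d^{3/2}\sqrt{6\gamma}$, independence and Jensen's inequality give

$$\mathbb P\big(\|W-\widehat W(\Pi)\|_F\le r\big)\ge\mathbb E\,\pi(\Pi)^d\ge\pi^d.\tag{9}$$

Now fix a sequence of $K$ indices. Run the algorithm as if these were the maximizing indices, whether they are or not. The transcript then consists of $K$ adaptive linear measurements of $W$. Given these, $W$ is Gaussian with identity covariance on an affine subspace of dimension at least $d^2/2$. Since $r<1$, a ball of radius $r$ has conditional probability at most $r^{d^2/2}$.

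One of the $d^K$ index sequences reproduces the true transcript. So the left side of (9) is at most $(dr)^{d^2/2}$. As $dr<1$ and $d\ge8$, it follows that

$$\pi\le(dr)^4=576\,d^{10}\gamma^2.$$

By the choice of $\gamma$, this contradicts (8). ∎

**THEOREM 2:** *If $m\ge2$ and $\kappa\ge An^{17}$, then*

$$N(n,m,\kappa)\ge c\,\frac{n^2\ln\kappa}{\ln 2n}.$$

*Proof:* For $n<16$ this follows from Theorem 1. Let $n\ge16$ and $d=\lfloor n/2\rfloor$.

Take an algorithm for the admissible class which makes at most $N$ evaluations. Let $f$ be a convex $M$-Lipschitz function with condition number at most $\kappa/2$. Simulate the algorithm by answering every query $(i,x)$ with $f(x)$ and the ball of radius $2M$.

Apply Lemma 3 with $\delta=1/(6N+6)$ and a translation uniform in $[0,1]^n$, and put $f_i=f_2$ for $i>2$. The simulated queries do not depend on the translation. With probability at least $5/6$ they all avoid $Y'$, and then the simulation is a true run. Thus the simulation solves $f\le0$ with probability at least $1/2$, using at most $N$ values of $f$.

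Now take independent copies $(\Phi^s,z^s)$, $s=1,\dots,L$, of $(\Phi,z)$ conditioned on $\mathcal E$. If $n$ is odd, we ignore the last coordinate. Put $\vartheta=\gamma/(4PD)$, $u^0=0$ and

$$u^s=u^{s-1}+\vartheta^{s-1}z^s,\qquad X_s(x)=\vartheta^{1-s}(x-u^{s-1}),$$

$$G_s=\vartheta^{2s-2}\Phi^s(X_s),\qquad f=\max_sG_s,\qquad U_s=\{\Phi^s(X_s)\le\gamma\}.$$

The function $G_s$ is $P\vartheta^{s-1}$-Lipschitz. Since $\|X_s(u^L)-z^s\|\le2\vartheta D$, we have $\Phi^s(X_s(u^L))\le-\gamma/2$. Also $\|u^L\|\le2D$. Hence $f$ has condition number at most $\vartheta^{1-2L}$.

From $X_s=z^s+\vartheta X_{s+1}$ and (7) we get $U_{s+1}\subseteq U_s$. All solutions of $f\le0$ lie in $U_L$.

Suppose that $x\notin U_s$, so that $a=\Phi^s(X_s(x))>\gamma$. Then $\|X_s(x)-X_s(u^L)\|\le a+2D\le3Da/\gamma$. For $r>s$ this yields

$$G_r(x)\le P\vartheta^s\|x-u^L\|\le\tfrac34\vartheta^{2s-2}a\le G_s(x).$$

So, outside $U_s$, the function $f$ depends only on the first $s$ copies.

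Count the output as a last query. Let $t_s$ be the time of the first query in $U_s$, and let $t_0=1$. Given the seed and the first $s-1$ copies, the queries up to and including time $t_{s-1}$ are determined. From then until time $t_s$, each answer can be computed from one value of $\Phi^s$. By Lemma 4, the probability that $t_s$ is finite and $t_s-t_{s-1}\le K$ is at most $1/6$.

By $(*)$, some successful outcome has $t_s-t_{s-1}\ge K+1$ for more than $L/2$ values of $s$. Hence $N\ge Ld^2/4$.

Finally, take the largest $L$ with $2\vartheta^{1-2L}\le\kappa$. Since $1/\vartheta=O(n^{17})$, we have $L\ge1$. Maximality gives $L\ge\ln\kappa/(4\ln(1/\vartheta))$, and the theorem follows. ∎

## 5. Upper Bounds

We now show how close the preceding bounds are to the truth, and compare them with the convex case. We use Grünbaum's theorem [11]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Part (a) below is the classical center of gravity method (see [15]), and part (c) is a variant of the method in [9].

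**THEOREM 3:** *For all $m,n\ge1$ and $\kappa\ge1$:*

*(a) $N_{\rm reg}(n,m,\kappa)\le A\,mn\ln2\kappa$, by a deterministic algorithm;*

*(b) $N(n,m,\kappa)\le A\,(m+n)n\ln2\kappa$, by a randomized algorithm using only exact function values;*

*(c) $N_{\rm conv}(n,m,\kappa)\le(n+2)m+A\sqrt m\,n^3\ln^22\kappa$.*

*Proof:* Let $z$ be as in the definition of admissibility, and let $B$ be the ball of radius $\varepsilon/(2M)$ about $z$. Then $f\le-\varepsilon/2$ on $B$. We maintain a convex body containing $B$, starting from the ball of radius $2R$ about $0$.

Let $y$ be the centroid of the current body. Choose $x$ with $\|x-y\|\le\varepsilon/(4M)$ and evaluate all $f_i$ at $x$. Stop if $f(x)\le0$. Otherwise, suppose that we know a vector $g$ such that

$$\|g-\xi\|\le\varepsilon/(16R)\quad\text{for some }\xi\in\partial f(x).\tag{10}$$

Every $z'\in B$ then satisfies

$$\langle g,z'-y\rangle\le\langle\xi,z'-x\rangle+\varepsilon/4+\varepsilon/4<0.$$

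So we may cut the body by the half-space $\langle g,\cdot-y\rangle\le0$. Comparing volumes shows that the procedure stops within $\lceil3n\ln4\kappa\rceil$ steps.

For (a), take $x=y$ and obtain $g$ from Lemma 1.

For (b), we produce $g$ from $n$ further values. Let $a=\varepsilon/(2M\sqrt n)$ and choose $x$ uniformly in the cube of side $a$ centered at $y$. Independently, choose $t$ uniformly from $\{2^{-l}a:1\le l\le J\}$, where $J$ is a large integer. Pick $i$ with $f_i(x)=f(x)$ and set

$$g_j=\frac{f_i(x+te_j)-f_i(x)}t,\qquad(1\le j\le n).$$

Write $\Delta_j\phi=(\phi(x+te_j)+\phi(x-te_j)-2\phi(x))/t$. The forward difference quotient of $f_i$ is at most that of $f$, and its backward quotient is at least that of $f$. For $\xi\in\partial f(x)$, the number $\xi_j$ lies between the two quotients of $f$. Therefore

$$|g_j-\xi_j|\le|\Delta_jf|+|\Delta_jf_i|.\tag{11}$$

We claim that every $M$-Lipschitz $\phi$ satisfies $\mathbb E|\Delta_j\phi|^2\le32M^2/J$. Restrict $\phi$ to a line in direction $e_j$. Let $\phi_1$ be its derivative on the interval of length $3a$ centered at $y_j$, and zero elsewhere. On the middle third of this interval, $\Delta_j\phi$ is obtained from $\phi_1$ by a Fourier multiplier of modulus

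$$\frac{2-2\cos t\nu}{t|\nu|}\le\min\Big\{t|\nu|,\frac4{t|\nu|}\Big\}.$$

At each frequency $\nu$, the squares of these bounds sum to at most $32/3$ over dyadic $t$. Since $\int\phi_1^2\le3aM^2$, Plancherel's theorem proves the claim.

Apply the claim to $f$ and to all $m$ functionals. Then (11) gives

$$\mathbb E\sup_{\xi\in\partial f(x)}\|g-\xi\|^2\le64M^2n(m+1)/J.$$

The number of evaluations does not depend on $J$. For $J$ large enough in terms of $n,m,\kappa$, condition (10) holds at all steps with probability at least $2/3$. This proves (b).

For (c), fix an $\varepsilon/(2M)$-net $\Gamma$ of the ball of radius $2R$, with at most $(9\kappa)^n$ points. Form a set $S$ by drawing $\lceil\sqrt m\,\ln(3(9\kappa)^n)\rceil$ independent uniform indices. By a union bound, with probability at least $2/3$, every point of $\Gamma$ which satisfies the sampled inequalities violates at most $\sqrt m$ inequalities.

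Repeat the following $n+2$ times. Apply (a) to the functionals $f_i+\varepsilon/2$, $i\in S$, and round the result to $\Gamma$. The rounded point satisfies the inequalities in $S$. Evaluate all $m$ functionals there and add the violated indices to $S$, aborting if there are more than $\sqrt m$. The set $S$ always has $O(\sqrt m\,n\ln2\kappa)$ elements, which gives the stated cost.

Each inequality is violated by at most one of the $n+2$ points. By Radon's theorem, the points split into two groups whose convex hulls have a common point. Each inequality holds on one whole group, and so, by convexity, at the common point. ∎

Combining the three theorems, we obtain the following

**COROLLARY 1:** *Suppose that $\kappa\ge An^{11}$. Then $N_{\rm reg}(n,m,\kappa)=\Theta(mn\ln\kappa)$ for every $m\ge1$, and $N(n,m,\kappa)=\Theta(mn\ln\kappa)$ for every $m\ge n$. If $m\ge2$ and $\kappa\ge An^{17}$, then*

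$$c\Big(m+\frac n{\ln2n}\Big)n\ln\kappa\ \le\ N(n,m,\kappa)\ \le\ A\,(m+n)\,n\ln\kappa.\qquad∎$$

Thus, for $\kappa\ge An^{11}$ and sufficiently large $m$, passing from convex functionals to a convex envelope multiplies the complexity by at least a constant times $\ln\kappa$. For $\kappa\ge An^{17}$, passing from one inequality to two possibly irregular ones multiplies it by at least a constant times $n/\ln2n$.

We have not optimized the exponents $11$ and $17$. For $2\le m<n$, a gap of a factor at most $O(\ln2n)$ remains. The algorithm in Theorem 3(b) relies on exact arithmetic and on randomization, and we have not determined the deterministic complexity for irregular functionals.

## REFERENCES

1. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, arXiv:2106.09481, (2021).
2. J. M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, Proceedings of the American Mathematical Society, 128, (2000), 3221–3229.
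3. G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, arXiv:1407.5144, (2014).
4. D. Butnariu, Generalized gradient methods for solving locally Lipschitz feasibility problems, Technical Report 277, December 1990.
5. D. Butnariu and A. Mehrez, Convergence criteria for generalized gradient methods of solving locally Lipschitz feasibility problems, Computational Optimization and Applications, 1, (1992), 307–326.
6. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778, (2021).
7. T. M. Chan, Approximate nearest neighbor queries revisited, Discrete and Computational Geometry, 20, (1998), 359–373.
8. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
9. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM, 42, (1995), 488–499.
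10. J. R. Dorronsoro, A characterization of potential spaces, Proceedings of the American Mathematical Society, 95, (1985), 21–31.
11. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific Journal of Mathematics, 10, (1960), 1257–1261.
12. P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, preprint, (2026).
13. Y. T. Lee, A. Sidford and S. S. Vempala, Efficient convex optimization with membership oracles, Conference on Learning Theory, (2018).
14. G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts, ACM Symposium on Parallelism in Algorithms and Architectures, (2013).
15. A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
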